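# The Price of Confidence in Testing Joint Distributions using Subcube Conditional Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Chakraborty showed that uniformity, identity, equivalence and independence of joint distributions can be tested with a number of subcube-conditional samples polynomial in the dimension. They reach error probability $\delta$ by repetition, at the cost of a factor $\log(1/\delta)$. With ordinary samples this factor is known to be wasteful. We ask how much of it can be saved with subcube conditioning on $\{0,1\}^n$.

For identity and equivalence we prove that repetition is optimal, up to a logarithmic factor in the dimension and a constant factor in the distance $\epsilon$. This holds whatever the constant-error complexities of these problems are. For small constant $\epsilon$ and $\log(1/\delta)\le \mathrm{poly}(n)$, it gives lower bounds of $\tilde\Omega(\sqrt n\log(1/\delta))$ for identity and $\tilde\Omega(n^{3/4}\log(1/\delta))$ for equivalence. In the same range we prove a lower bound of $\tilde\Omega(n^{1/3}\log(1/\delta))$ for uniformity and independence. Thus all four problems need superlinearly many queries at error $2^{-n}$, even for adaptive testers.

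The main step is to place many testing instances in one cube so that a subcube query can be answered by consulting essentially one of them.

## 1 Introduction

**Testing Joint Distributions.** Testing whether a distribution on $\{0,1\}^n$ is uniform takes exponentially many independent samples. Conditional sampling, due to Chakraborty, Fischer, Goldhirsh and Matsliah [CFGM13] and to Canonne, Ron and Servedio [CRS15], avoids this cost by letting the tester restrict each sample to a set of its choice.

Bhattacharyya and Chakraborty [BC18] showed that subcubes are enough. On the binary cube they test uniformity and identity to a known distribution with $\tilde O(n^2/\epsilon^2)$ queries. They test equivalence of two unknown distributions, and independence of the coordinates, with $\tilde O(n^5/\epsilon^5)$ queries. Canonne, Chen, Kamath, Levi and Waingarten [CCK+21] improved the bound for uniformity to a nearly optimal $\tilde O(\sqrt n/\epsilon^2)$. Adar, Fischer and Levi [AFL24] obtained $\tilde O(n/\epsilon^2)$ for the other three problems.

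### Testing with High Confidence

These bounds are for error $1/3$. A note in [BC18] obtains error $\delta$ by standard error reduction, which multiplies the cost by $\log(1/\delta)$. The factor matters for the cryptographic applications proposed there. At error $2^{-n}$, it is as large as the entire cost of the best constant-error testers.

With ordinary samples one can do better than repetition. Diakonikolas, Gouleakis, Peebles and Price [DGPP18] showed that identity testing on $K$ points takes $\Theta\big((\sqrt{K\log(1/\delta)}+\log(1/\delta))/\epsilon^2\big)$ samples. Similar savings hold for equivalence and independence [DGK+21]. One might therefore expect subcube testers of cost $\mathrm{poly}(n/\epsilon)+O(\log(1/\delta)/\epsilon^2)$. We show that none of the four problems has such a tester.

### 1.1 Our Results

Throughout, $0<\epsilon<1$, $0<\delta\le 1/3$, and
$$\ell=\ln(1/\delta),\qquad \Lambda=\ln(2n\ell/\epsilon).$$
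The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\Lambda$. Let $Q_{\rm unif}$, $Q_{\rm id}$, $Q_{\rm eq}$ and $Q_{\rm prod}$, as functions of $(n,\epsilon,\delta)$, be the subcube query complexities of the four problems on $\{0,1\}^n$.

**Theorem 1.1.** There are absolute constants $c,C>0$ such that, for $\mathsf P\in\{\mathrm{id},\mathrm{eq}\}$ and every $N\ge Cn\Lambda$,
$$Q_{\mathsf P}(N,\epsilon/10,\delta)\ \ge\ c\,\ell\cdot Q_{\mathsf P}(n,\epsilon,1/3).$$

For example, suppose that one of these two problems has a tester of cost $\mathrm{poly}(n/\epsilon)+\tilde O(n^{a}\epsilon^{-b}\ell)$. Taking $\ell$ to be a large power of $n/\epsilon$ shows that it has a constant-error tester of cost $\tilde O(n^a\epsilon^{-b})$. So the coefficient of $\log(1/\delta)$ can be improved polynomially only by improving the constant-error bound.

**Theorem 1.2.** There are absolute constants $\epsilon_0,C>0$ such that, if $\epsilon\le\epsilon_0$ and $n\ge C\Lambda$, then
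$$Q_{\rm id}(n,\epsilon,\delta)=\Omega\Big(\frac{\sqrt{n/\Lambda}}{\epsilon^2}\,\ell\Big),\qquad Q_{\rm eq}(n,\epsilon,\delta)=\Omega\Big(\Big(\frac{\sqrt{n/\Lambda}}{\epsilon^2}+\frac{(n/\Lambda)^{3/4}}{\epsilon}\Big)\ell\Big).$$
The first bound holds for a reference distribution, depending on $n,\epsilon,\delta$, for which $\tilde O(\sqrt n\,\ell/\epsilon^2)$ queries suffice.

**Theorem 1.3.** If $n$ is sufficiently large, $\epsilon\le 1/200$ and $\Lambda\le n^{1/10}$, then
$$Q_{\rm unif}(n,\epsilon,\delta),\ Q_{\rm prod}(n,\epsilon,\delta)\ =\ \Omega\Big(\frac{n^{1/3}}{\epsilon^2\Lambda^{3/2}}\,\ell\Big).$$

The lower bounds remain true if only the probability of false acceptance must be at most $\delta$, while that of false rejection may be $1/3$. Some loss in terms of $\Lambda$ is unavoidable, since for $\ell\ge2^n$ one can learn the distribution from $O(\ell/\epsilon^2)$ samples.

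#### Comparison to Previous Results

The earlier lower bounds for these four problems use distributions with independent coordinates [CDKS17, BC18] or independent pairs of coordinates [AFL24]. Such distributions can be learned with error probability $\delta$ from $O((n+\ell)/\epsilon^2)$ samples, because the sets $\{x:\mu(x)>\mu'(x)\}$ have VC dimension $O(n)$ (see [DL01]). Hence no analysis of those instances can give more than $\Omega(n)$ at $\delta=2^{-n}$ and constant $\epsilon$.

At constant error, [CCK+21] shows that uniformity testing of arbitrary distributions is essentially no harder than that of product distributions. By Theorem 1.3, this fails at high confidence.

Lee, Nadimpalli, Qiao and Rubinfeld [LNQR26] recently used non-product instances in a lower bound for unateness. Their bound is for testers that condition on subcubes of small dimension. We place no restriction on the subcubes.

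| Problem | Earlier lower bound ($\delta=1/3$) | Lower bound [this paper] | Upper bound by repetition |
|---|---|---|---|
| Uniformity | $\Omega(\sqrt n)$ [CDKS17] | $\tilde\Omega(n^{1/3}\ell)$ | $\tilde O(\sqrt n\,\ell)$ [CCK+21] |
| Identity | $\Omega(\sqrt n)$ [CDKS17] | $\tilde\Omega(\sqrt n\,\ell)$ | $\tilde O(n\ell)$ [AFL24] |
| Equivalence | $\Omega(n^{3/4})$ [CDKS17] | $\tilde\Omega(n^{3/4}\ell)$ | $\tilde O(n\ell)$ [AFL24] |
| Independence | $\Omega(\sqrt n)$ [AFL24] | $\tilde\Omega(n^{1/3}\ell)$ | $\tilde O(n\ell)$ [AFL24] |

*Table 1: Subcube query complexity on $\{0,1\}^n$, for small constant $\epsilon$ and $\ell\le\mathrm{poly}(n)$.*

#### Overview of Our Technique

Suppose that a tester has separate oracles for $\Theta(\ell)$ instances, as in the query model for collections of distributions [LRR13]. Suppose also that each instance is bad with probability $1/2$. A tester that examines only $o(\ell)$ instances closely finds all of them good with probability much larger than $\delta$. To handle testers that spread their queries thinly, we adapt the minimax theorem of Ben-David and Blais [BB20] (see also [BDG+20]).

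The difficulty is that we have only one oracle. A subcube that meets two instances compares their masses, and this can reveal much more than a query to either instance. We give two ways to prevent such comparisons.

For identity and equivalence, we encode each bit as a parity over a set of coordinates that depends on the instance. The sets have small intersections, as in a Nisan–Wigderson design [NW94]. A subcube that meets two instances can then determine a parity only by fixing a string of low weight. We cover these strings with extra mass that is negligible in total but dominant at each such string.

For uniformity, the null distribution is prescribed. We divide the cube into cells and perturb each bad cell by a cosine wave of frequency $\omega$ in a hidden direction. The wave fades out near the boundary of the cell. Detecting the wave takes about $1/\omega$ queries, and detecting the fading takes about $n\omega^2$. These balance at $n^{1/3}$.

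### 1.2 Organization of the paper

Section 2 fixes notation. Section 3 proves the lower bound for separate oracles. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3.

## 2 Notations and Preliminaries

We write $\mathcal U$ for the uniform distribution, $d(\cdot,\cdot)$ for total variation distance, and $\mathrm{KL}$ for relative entropy with natural logarithms. Norms of functions are taken with respect to probability measures.

**The Subcube Model.** A subcube $R$ fixes some coordinates and leaves $\dim R$ coordinates free. We write $\mathbb E_R$ for the uniform average over $R$. On query $R$, the oracle for $\mu$ returns an independent sample of $\mu\mid R$. As in [BC18], this is a uniform point of $R$ when $\mu(R)=0$.

An $(\epsilon,\delta)$-tester is an adaptive randomized algorithm that accepts yes-instances, and rejects instances at distance at least $\epsilon$ from the property, each with probability at least $1-\delta$. Its cost is its worst-case number of queries. For identity, $Q_{\rm id}$ is the maximum over reference distributions.

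**Note 2.1.** Suppose that a tester accepts yes-instances with probability at least $2/3$ and far instances with probability at most $\delta$. We have $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$. So the majority of a constant number of runs changes these probabilities to at least $0.9$ and at most $\delta^5$. We call a tester with the latter guarantees *normalized*.

**Known Bounds.** We use three results at error $1/3$.

* [BC18] $Q_{\rm id}$ and $Q_{\rm eq}$ are at most $\mathrm{poly}(n/\epsilon)$.
* [CCK+21] $Q_{\rm unif}=\tilde O(\sqrt n/\epsilon^2)$.
* [CDKS17] For $\epsilon$ below an absolute constant, $Q_{\rm unif}=\Omega(\sqrt n/\epsilon^2)$ and $Q_{\rm eq}=\Omega(\sqrt n/\epsilon^2+n^{3/4}/\epsilon)$. These are sample lower bounds for product distributions. They apply to subcube queries, as observed in [BC18].

**Hypercontractivity.** For $f:\{\pm1\}^n\to\mathbb R$, $p\ge2$ and $0<\kappa\le1$ (see [OD14]),
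$$\|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2,\qquad \sum_S\kappa^{|S|}\hat f(S)^2\le\|f\|_{1+\kappa}^2.\tag{1}$$

## 3 Testing a Collection of Oracles

An *oracle problem* has finite sets of queries and answers, and two nonempty families of oracles, called *good* and *bad*. An oracle assigns a distribution of answers to each query and answers successive queries independently. The problem is *$Q$-hard* if every algorithm that tells good from bad with error at most $1/3$ makes at least $Q>0$ queries in the worst case.

**Lemma 3.1 (Collection Lemma).** Consider $M\ge32\ell$ oracle problems, each $Q$-hard. An algorithm receives one good or bad oracle from each problem and makes at most $q$ queries in total. Suppose that it accepts

* with probability at least $1/2$ when all oracles are good, and
* with probability at most $\delta^4$ when at least $M/4$ oracles are bad.

Then $q=\Omega(Q\ell)$.

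*Proof of Lemma 3.1.* A *tree* is a deterministic adaptive strategy that makes at most $q$ queries to one oracle. Its leaves are transcripts $\tau$, and $|\tau|$ is the number of queries in $\tau$. The following claim is a version of [BB20, Theorem 4.6] for our oracles. We prove it below.

**Claim 3.2.** For a $Q$-hard problem and any $\eta>0$, there are priors $\pi_0$ on good oracles and $\pi_1$ on bad oracles with the following property. For every tree, the leaf distributions $P_0,P_1$ under these priors satisfy
$$\mathrm{KL}\Big(P_0\,\Big\|\,\frac{P_0+P_1}{2}\Big)\le\frac{2160}{Q}\,\mathbb E_{P_0}|\tau|+4\eta .$$

Take such priors for each problem. In the *null experiment*, draw each oracle independently from its $\pi_0$. In the *mixed experiment*, draw each independently from its $(\pi_0+\pi_1)/2$.

Fix the coins of the algorithm, and let $\tau_a$ be the part of the transcript that involves oracle $a$. Let $p_a(\tau_a)$ and $\bar p_a(\tau_a)$ be the probabilities, in the two experiments, that this oracle gives those answers to those queries. The likelihood ratio of the whole transcript is $\prod_a p_a(\tau_a)/\bar p_a(\tau_a)$.

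In the null experiment, condition on the other oracles and on all the randomness of their answers. The algorithm then acts on oracle $a$ as a tree, so Claim 3.2 bounds the conditional expectation of $\ln(p_a/\bar p_a)$. Averaging and summing over $a$ gives
$$\mathrm{KL}(\text{null}\,\|\,\text{mixed})\le 2160\,q/Q+4M\eta .$$

In the mixed experiment, fewer than $M/4$ oracles are bad with probability at most $e^{-M/8}\le\delta^4$. Hence the algorithm accepts there with probability at most $2\delta^4$. By data processing, the divergence is at least
$$\tfrac12\ln\frac1{2\delta^4}-\ln2=2\ell-\tfrac32\ln 2\ge\ell .$$
Letting $\eta\to0$ proves the lemma. ∎

*Proof of Claim 3.2.* Put $s=Q/40$ and consider the following game. One player chooses a tree and a score $\sigma(\tau)\in[-1,1]$ for each leaf. The other chooses an oracle, with label $\xi=-1$ if it is good and $\xi=1$ if it is bad. The first player receives
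$$\mathbb E\big[\xi\sigma(\tau)-\sigma(\tau)^2/2-|\tau|/s\big].$$

*The value of the game is at most zero.* Suppose that a mixed strategy earns a positive amount against every oracle. Run it repeatedly on the unknown oracle until the sum of the scores has absolute value at least $4$, and output the sign of the sum. In one run, $Z=\xi\sigma$ satisfies
$$\mathbb EZ>\mathbb EZ^2/2+\mathbb E|\tau|/s .$$
The drift is positive, so the number $T$ of runs has finite mean. By Wald's identity, the expected number of queries is
$$\mathbb ET\cdot\mathbb E|\tau|\le s\,\mathbb ET\cdot\mathbb EZ\le5s.$$
Also $\mathbb Ee^{-Z/2}\le1-\mathbb EZ/2+\mathbb EZ^2/4\le1$. By the maximal inequality for nonnegative supermartingales, the output is wrong with probability at most $e^{-2}$. Allowing at most $30s<Q$ queries adds at most $1/6$ to the error. Since $e^{-2}+1/6<1/3$, this contradicts $Q$-hardness.

*Choosing the priors.* The first player's pure strategies form a compact set, on which the payoff against each oracle is continuous. The payoff is bounded in absolute value by $2+q/s$. By Sion's minimax theorem [Sio58], for every $\eta'>0$ there is a finitely supported prior that holds every strategy to at most $\eta'$.

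The tree with no queries and score $\mathbb E\xi$ shows that $(\mathbb E\xi)^2\le2\eta'$. So for small enough $\eta'$, we can reweight the two labels to probability $1/2$ each and keep all payoffs at most $\eta$. This defines $\pi_0$ and $\pi_1$.

For a tree, define
$$\Delta=\sum_\tau\frac{(P_0(\tau)-P_1(\tau))^2}{P_0(\tau)+P_1(\tau)},$$
omitting leaves where both probabilities vanish. The scores $\sigma=(P_1-P_0)/(P_1+P_0)$ give
$$\Delta\le\frac2s\big(\mathbb E_{P_0}|\tau|+\mathbb E_{P_1}|\tau|\big)+4\eta.\tag{2}$$

*Removing the cost under $P_1$.* At every leaf, $P_1\le2P_0+6(P_0-P_1)^2/(P_0+P_1)$. For a tree of depth at most $s/24$, this gives $\mathbb E_{P_1}|\tau|\le2\mathbb E_{P_0}|\tau|+s\Delta/4$. Then (2) yields
$$\Delta\le\frac{12}s\,\mathbb E_{P_0}|\tau|+8\eta.\tag{3}$$

For an arbitrary tree, the inequality $\ln x\le x-1$ gives
$$\mathrm{KL}\Big(P_0\,\Big\|\,\frac{P_0+P_1}2\Big)\le\sum_\tau P_0(\tau)\,\frac{P_0(\tau)-P_1(\tau)}{P_0(\tau)+P_1(\tau)}=\frac\Delta2 .$$
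Each summand has absolute value at most $P_0(\tau)$. Cutting the tree at depth $\lfloor s/24\rfloor$ therefore changes the sum by at most
$$2P_0(|\tau|>s/24)\le48\,\mathbb E_{P_0}|\tau|/s.$$
Applying (3) to the cut tree bounds the divergence by $54\,\mathbb E_{P_0}|\tau|/s+4\eta$. ∎

## 4 Testing Identity and Equivalence

### 4.1 Placing Many Distributions in One Cube

Let $M=2^r$, and call the elements of $\{0,1\}^r$ *addresses*. Let $t\ge64\ln M$ be a positive multiple of $4$, and put $\gamma=e^{-t/16}$.

Choose a set $S_a\subseteq[8t]$ of size $t$ for each address $a$, so that
$$|S_a\cap S_{a'}|\le t/4\qquad\text{whenever }a\ne a'.$$
Such sets exist. Split $[8t]$ into $t$ groups of eight, and let each set take one random element of every group. By Hoeffding's inequality a given pair fails with probability at most $e^{-t/32}\le M^{-2}$.

Let $V_a\subseteq\{0,1\}^{8t}$ be the subcube of strings that vanish outside $S_a$. Let $L_a\subseteq V_a$ consist of those of weight at most $t/4$. Again by Hoeffding's inequality, $|L_a|\le2^t\gamma^2$.

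We encode a bit $z$ by a random string with law $K_a(\cdot\mid z)$, defined as follows.

* With probability $1-\gamma$, output a uniform string of $V_a$ with parity $z$.
* With probability $\gamma$, output a uniform string of $L_a$.

Let $\vec\mu=(\mu_a)$ be a list of $M$ distributions on $\{0,1\}^n$. To sample from the distribution $\Phi(\vec\mu)$ on $\{0,1\}^{r+8tn}$, draw a uniform address $a$ and then $z\sim\mu_a$. Draw $y_i\sim K_a(\cdot\mid z_i)$ independently for $i\in[n]$, and output $(a,y_1,\dots,y_n)$.

Taking parities recovers $(a,z)$ except with probability $n\gamma$. Hence
$$d\big(\Phi(\vec\mu),\Phi(\vec\mu')\big)\ge\frac1M\sum_a d(\mu_a,\mu'_a)-2n\gamma.\tag{4}$$

Consider a query $R=R_0\times R_1\times\dots\times R_n$, where $R_0$ constrains the address. Call $a$ *live* if $a\in R_0$ and $R_i\cap V_a\neq\emptyset$ for all $i\in[n]$. For a live address $a$, call $i$ *pinned* if $R_i\cap V_a$ is a single string and that string lies outside $L_a$. Put
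$$w_{a,i}=\max_{z\in\{0,1\}}K_a(R_i\mid z).$$

**Algorithm 1: Simulating the query $R$ to $\Phi(\vec\mu)$**

1. If no address is live, return a uniform point of $R$.
2. Choose a live address $a$ with probability proportional to $\prod_i w_{a,i}$.
3. Query $\mu_a$, fixing each pinned coordinate $i$ to the parity of the string in $R_i\cap V_a$. Let $z$ be the answer.
4. Draw each $y_i$ from $K_a(\cdot\mid z_i)$ conditioned on $R_i$. Return $(a,y_1,\dots,y_n)$.

**Lemma 4.1 (Isolation Lemma).** Suppose that every $\mu_a$ has full support. For every subcube $R$, the probability of each answer under Algorithm 1 is within a factor $(1+2\gamma)^n$ of its probability under the oracle for $\Phi(\vec\mu)$.

*Proof of Lemma 4.1.* If no address is live, then $R$ has mass zero and Step 1 is exact. Otherwise we use two observations.

*If $a$ is live and $i$ is not pinned, then $K_a(R_i\mid0)$ and $K_a(R_i\mid1)$ are positive and within a factor $1+2\gamma$.* If the subcube $R_i\cap V_a$ has a free coordinate, it contains equally many strings of each parity, so the two numbers are equal. Otherwise it is a single string of $L_a$. The second branch of the encoding gives this string mass $\gamma/|L_a|\ge2^{-t}/\gamma$ for both values of the bit. The first branch adds at most $2^{1-t}$.

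*If at least two addresses are live, then no live address has a pinned coordinate.* Let $a\ne a'$ be live, and suppose that $R_i\cap V_a=\{y\}$. Then $R_i$ fixes every coordinate of $S_a$. It also contains some $y'\in V_{a'}$, which must agree with $y$ on $S_a$. So the support of $y$ lies in $S_a\cap S_{a'}$, and $y\in L_a$.

For live $a$, define
$$W(a,z)=\mu_a(z)\cdot\mathbf 1[z\text{ has the pinned values}]\cdot\prod_iw_{a,i}.$$
Algorithm 1 draws $(a,z)$ with probability proportional to $W$. This is immediate if one address is live, and follows from the second observation if several are.

The true conditional law of $(a,z)$ is proportional to $\mu_a(z)\prod_iK_a(R_i\mid z_i)$ on live addresses. By the first observation, this weight lies between $(1+2\gamma)^{-n}W(a,z)$ and $W(a,z)$. The two normalized laws are therefore within the stated factor. Given $(a,z)$, Step 4 is exact. ∎

### 4.2 Proof of Theorem 1.1

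Let $Q=Q_{\mathsf P}(n,\epsilon,1/3)$. We view $\mathsf P$ as a $Q$-hard oracle problem. For identity, we fix a hardest reference $\mu^*$. For equivalence, an oracle is a pair of distributions and each query names one of the two.

**Full support.** Replace every distribution $\mu$ in every instance, including $\mu^*$, by $(1-\zeta)\mu+\zeta\,\mathcal U$. As $\zeta\to0$, its oracle converges to that of $\mu$, also on subcubes of mass zero.

The new problem is $Q$-hard for some $\zeta\in(0,1/2]$. Otherwise, there would be correct algorithms with fewer than $Q$ queries along a sequence $\zeta\to0$. Such algorithms are mixtures of finitely many deterministic ones, so a subsequence converges. The limit would solve the original problem. We fix such a $\zeta$. Bad instances now have distance at least $\epsilon/2$.

**Parameters.** Let $M$ be the least power of two with $M\ge32\ell$. Take a normalized tester for dimension $N$ and distance $\epsilon/10$ that makes $q$ queries. We may assume $q\le Q\ell\le\mathrm{poly}(n/\epsilon)\,\ell$. For a large absolute constant $C_0$, every multiple $t$ of $4$ with $t\ge C_0\Lambda$ then satisfies
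$$t\ge64\ln M,\qquad 2n\gamma\le\epsilon/40,\qquad(1+2\gamma)^{nq}\le3/2 .$$
Choose the least such $t$. Then $r+8tn\le N$ if $C$ is large. We pad $\Phi$ to dimension $N$ with independent uniform bits, which Algorithm 1 can generate itself.

Given $M$ instances, we run the tester on their encoding and answer its queries by Algorithm 1. For identity, the reference is $\Phi(\mu^*,\dots,\mu^*)$. For equivalence, the two distributions are $\Phi(\vec\mu)$ and $\Phi(\vec\mu')$. This uses at most $q$ queries to the instances. By Lemma 4.1, the probability of every transcript is within a factor $3/2$ of its true value.

**Completeness.** If all instances are good, the encoding is a yes-instance. We accept with probability at least $0.9/1.5>1/2$.

**Soundness.** If at least $M/4$ instances are bad, (4) gives distance at least $\epsilon/8-\epsilon/40=\epsilon/10$. We accept with probability at most $\frac32\delta^5\le\delta^4$.

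Lemma 3.1 now gives $q=\Omega(Q\ell)$. ∎

### 4.3 Proof of Theorem 1.2

Let $t=4\lceil C_1\Lambda\rceil$ for a large constant $C_1$. Run the proof above with this $t$, outer dimension $n$, inner dimension $n'=\lfloor n/(9t)\rfloor$ and inner distance $10\epsilon$. Both lower bounds follow from the bounds of [CDKS17]. For identity we may take $\mu^*=\mathcal U$, so the bound holds for the reference $\nu^*=\Phi(\mathcal U,\dots,\mathcal U)$.

It remains to test identity to $\nu^*$ with $\tilde O(\sqrt n/\epsilon^2)$ queries at error $1/3$. A majority vote then gives error $\delta$.

Let $W_a$ be the subcube $\{a\}\times V_a^{n'}$, with the padding bits free. Under $\nu^*$ the address is uniform. Given address $a$, the sample lies in $W_a$, and its law is within $n'\gamma$ of uniform on $W_a$.

**Algorithm 2: Testing identity of $\nu$ to $\nu^*$**

1. Test the address marginal of $\nu$ for uniformity, at distance $0.3\epsilon$.
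2. Repeat $\lceil10/\epsilon\rceil$ times: choose a uniform address $a$, sample $\nu$ conditioned on that address, and check that the sample lies in $W_a$.
3. Let $J=\lceil\log_2(10/\epsilon)\rceil$. For each $j\in[J]$, choose $\lceil30J/(2^j\epsilon)\rceil$ uniform addresses. For each chosen $a$, translate $\nu\mid W_a$ by a fresh uniform mask on the free coordinates, and test it for uniformity at distance $2^{-j}$.
4. Accept if all checks pass.

We use the tester of [CCK+21], amplified so that the error probabilities of all calls sum to at most $1/100$. The total cost is $q_0=\tilde O(\sqrt n/\epsilon^2)$.

**Completeness.** Let $\rho$ be a distribution on a cube, and fix any given set of coordinates to uniformly random values. The resulting subcube $R$ satisfies
$$\mathbb E\,d(\rho\mid R,\ \mathcal U\mid R)\le2d(\rho,\mathcal U).$$
This follows from the triangle inequality, after replacing the marginal of $\rho$ on those coordinates by the uniform one.

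When a masked test runs on the uniform distribution, its view is independent of the mask. So each of its queries has uniformly random fixed values. We can therefore couple Step 3 on $\nu^*$ with Step 3 on exactly uniform conditionals, except with probability $2q_0n'\gamma$. This is below $1/100$ for large $C_1$, so $\nu^*$ is accepted with probability at least $0.98$.

**Soundness.** If $d(\nu,\nu^*)\ge\epsilon$, then $\nu$ is $0.9\epsilon$-far from the uniform distribution on $\bigcup_aW_a$. By the triangle inequality, for a uniform address $a$,
$$0.9\epsilon\le d(\nu_{\rm address},\mathcal U)+\mathbb E_a\,\nu(W_a^c\mid a)+\mathbb E_a\,d(\nu\mid W_a,\ \mathcal U).$$
One of the three terms is at least $0.3\epsilon$. Steps 1 and 2 detect the first two cases.

The third case uses Levin's work investment strategy [Gol17], as in [BC18]. Splitting the expectation into dyadic ranges gives some $j\in[J]$ with
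$$\Pr_a\big[d(\nu\mid W_a,\mathcal U)\ge2^{-j}\big]\ge\frac{2^j\epsilon}{10J}.$$
Step 3 finds such an address with probability at least $1-e^{-3}$. In each case Algorithm 2 rejects with probability above $2/3$. ∎

## 5 Testing Uniformity and Independence

In this section the cube is $\{\pm1\}^n$, and the hypotheses of Theorem 1.3 hold. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the other parameters.

### 5.1 The Hard Distributions

Let $M=2^r$ be the least power of two with $M\ge32\ell$, so that $r=O(\Lambda)$. Choose disjoint blocks $B_1,\dots,B_r\subseteq[n]$ of the same odd size $k\ge n/(2r)$. Set
$$\alpha=100\epsilon\le\tfrac12,\qquad w=\frac{\sqrt k}{10r},\qquad\omega=\Lambda n^{-1/3},\qquad m=\Big\lceil\frac{3\Lambda}{\omega^2}\Big\rceil,\qquad\eta=e^{-3\Lambda}.$$
Since $\Lambda\le n^{1/10}$, we have $\omega=o(1)$, $m=o(n)$, and
$$\frac{m}{w^2}=O(\Lambda^2n^{-1/3})=o(1/\Lambda),\qquad\frac1{w^2\omega^2}=O(\Lambda n^{-1/3}).\tag{5}$$

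Let $u_j(x)=\sum_{i\in B_j}x_i$. For $a\in\{\pm1\}^r$, the *cell* $G_a$ consists of the points with $a_ju_j(x)>0$ for all $j$. The cells partition the cube into $M$ equal parts. Define the *envelope*
$$\phi_a(x)=\min\Big\{1,\ \max\Big\{0,\ \frac{\min_ja_ju_j(x)}w-1\Big\}\Big\}.$$
It vanishes outside $G_a$, and flipping one coordinate changes it by at most $2/w$. For uniform $x$,
$$\Pr[|u_j(x)|<2w]\le(2w+1)/\sqrt k\le0.3/r.$$
By symmetry and a union bound, $\phi_a=1$ on at least $70\%$ of $G_a$.

For $v\in\{\pm1\}^n$, let $h_v(x)=\cos(\omega\langle v,x\rangle)$. Each cell carries a function $g_a$. The cell is *good* if $g_a=0$, and *bad* if $g_a=\phi_ah_v$ for some $v$, which may depend on $a$. Put $g=\sum_ag_a$, so that $|g|\le1$. Let $\mu_g$ be the distribution proportional to $1+\alpha g$.

A subcube $R$ with $\dim R\le m$ essentially sees one envelope. Let $\bar x$ be its center, which has zeros in the free coordinates. Choose $a=a(R)$ with $a_ju_j(\bar x)\ge0$ for all $j$, and let
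$$X_R=\{x\in R:\ \max_j|u_j(x)-u_j(\bar x)|>w\}.$$
By Hoeffding's inequality and (5),
$$|X_R|/|R|\le2re^{-w^2/(2m)}\le\eta.\tag{6}$$
On $R\setminus X_R$, every envelope other than $\phi_{a(R)}$ vanishes.

**Lemma 5.1.** If at least $M/4$ cells are bad, then $\mu_g$ is $\epsilon$-far from every product distribution.

*Proof of Lemma 5.1.* Let $\phi$ be the sum of the envelopes of the bad cells, so $\mathbb E\phi^2\ge0.7/4$. Take a subcube $R$ of dimension $m$, and let $a=a(R)$. Then
$$\mathbb E_R|\phi_a(x)-\phi_a(\bar x)|\le\frac1w\,\mathbb E_R\max_j|u_j(x)-u_j(\bar x)|\le\frac{\sqrt m}w=o(1).$$
For every $v$ we also have
$$|\mathbb E_Rh_v|\le\cos^m\omega=o(1),\qquad|\mathbb E_Rh_v^2-\tfrac12|\le\cos^m(2\omega)=o(1).$$
Together with (6), these give the following, whether $a$ is good or bad:
$$\mathbb E_Rg=o(1),\qquad\mathbb E_Rg^2=\tfrac12\mathbb E_R\phi^2+o(1).\tag{7}$$
By averaging, (7) holds for all subcubes of dimension at least $m$. Hence $\mathbb E|g|\ge\mathbb Eg^2\ge0.0875-o(1)$, and
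$$d(\mu_g,\mathcal U)=\frac{\alpha\,\mathbb E|g-\mathbb Eg|}{2(1+\alpha\mathbb Eg)}\ge0.04\alpha .$$

Split the coordinates into two nearly equal halves. By (7), the marginal of $\mu_g$ on either half is within $o(1)\alpha$ of uniform. Let $\rho$ be a product distribution. Its two halves are independent, so $d(\rho,\mathcal U)\le2d(\mu_g,\rho)+o(1)\alpha$. It follows that $0.04\alpha\le3d(\mu_g,\rho)+o(1)\alpha$, and thus $d(\mu_g,\rho)\ge\alpha/100=\epsilon$. ∎

### 5.2 The Complexity of One Cell

The oracle of cell $a$ accepts two kinds of queries.

* A *small query* is a subcube $R$ with $\dim R<m$. The answer is a point $x\in R$, drawn with probability proportional to $1+\alpha g_a(x)$.
* A *large query* is a subcube $R$ with $\dim R\ge m$ and $|R\cap G_a|\ge\eta|R|$. The answer is a uniform point $x\in R\cap G_a$, together with a random sign $\beta$ of mean $\alpha g_a(x)$.

**Lemma 5.2.** The problem of telling a good cell from a bad one is $Q$-hard for some $Q=\Omega\big(n^{1/3}/(\alpha^2\Lambda^{3/2})\big)$.

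*Proof of Lemma 5.2.* We show that an algorithm with little information about $v$ predicts the next answer poorly. Bounding the effect of adaptivity by information and a sub-Gaussian estimate is a standard method (see [RZ16]). The estimate we need is the following claim, proved below.

**Claim 5.3.** Let $F\subseteq[n]$ and $0<\kappa\le1$. Let $f:\{\pm1\}^F\to\mathbb R$ satisfy $\|f\|_{1+\kappa}\le1$. For $v\in\{\pm1\}^n$, put
$$Y(v)=\mathbb E_{x\in\{\pm1\}^F}\big[f(x)e^{\mathrm i\omega\langle v_F,x\rangle}\big]-(\cos\omega)^{|F|}\,\mathbb Ef .$$
Then every distribution $\pi$ on $\{\pm1\}^n$ satisfies
$$\mathbb E_\pi|Y|^2\le\frac{16e\,\omega^2}{\kappa}\big(\mathrm{KL}(\pi\|\mathcal U)+1\big).$$

Fix a query $R$ with free set $F$. Let $1+e_v$ be the density of its answer when $g_a=\phi_ah_v$, relative to the answer when $g_a=0$. For small and large queries respectively,
$$e_v(x)=\frac{\alpha\,(g_a(x)-\mathbb E_Rg_a)}{1+\alpha\mathbb E_Rg_a},\qquad e_v(x,\beta)=\alpha\beta g_a(x).$$
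In both cases $\|e_v\|_2\le2\alpha$. We show that every distribution $\pi$ of $v$ satisfies
$$\|\mathbb E_\pi e_v\|_2^2=O(\alpha^2)\Big(\frac1{w^2\omega^2}+\Lambda\omega^2\big(\mathrm{KL}(\pi\|\mathcal U)+1\big)\Big).\tag{8}$$
In both cases below, the fixed coordinates of $R$ multiply $e^{\mathrm i\omega\langle v_F,x_F\rangle}$ by a number of modulus one. So for real $f$ on $R$,
$$|\mathbb E_R[fh_v]|\le\big|\mathbb E_R[fe^{\mathrm i\omega\langle v_F,x_F\rangle}]\big|.\tag{9}$$

*Small queries.* By duality and Jensen's inequality, it suffices to bound $\mathbb E_\pi\langle\psi,e_v\rangle^2$ for functions $\psi$ on $R$ with mean zero and $\|\psi\|_2=1$. Put $f=\psi\phi_a$. Then $|\langle\psi,e_v\rangle|\le2\alpha|\mathbb E_R[fh_v]|$ and $\|f\|_2\le1$.

The Cauchy–Schwarz and Poincaré inequalities give $(\mathbb E_Rf)^2\le\mathrm{Var}_R(\phi_a)\le|F|/w^2$. Hence
$$(\cos\omega)^{2|F|}(\mathbb E_Rf)^2\le\frac{|F|e^{-|F|\omega^2}}{w^2}\le\frac1{w^2\omega^2}.$$
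Now (9) and Claim 5.3 with $\kappa=1$ give (8).

*Large queries.* Here it suffices to bound $\alpha^2\,\mathbb E_\pi\big(\mathbb E_{R\cap G_a}[\psi\phi_ah_v]\big)^2$ for $\psi$ of unit norm in $L^2(R\cap G_a)$. Let $\theta=|R\cap G_a|/|R|\ge\eta$, and put $f=\psi\phi_a\mathbf 1_{G_a}/\theta$. The inner expectation equals $\mathbb E_R[fh_v]$.

With $\kappa=1/(3\Lambda)$ we have $\|f\|_{1+\kappa}\le\theta^{-\kappa/(1+\kappa)}\le e$. Moreover $|\mathbb E_Rf|\le1$, and
$$(\cos\omega)^{2|F|}\le e^{-m\omega^2}\le\eta\le\omega^2.$$
Now (9) and Claim 5.3, applied to $f/e$, give (8).

*Adding up the queries.* Fix a deterministic algorithm with $s$ queries, and draw $v$ uniformly. Let $P_0$ be the law of the transcript for the good cell. Let $P_v$ be its law for $g_a=\phi_ah_v$, and let $P_1=\mathbb E_vP_v$.

Let $\pi_j$ be the posterior of $v$ after $j$ answers from the bad cell. The expectation of $\mathrm{KL}(\pi_j\|\mathcal U)$ is the mutual information between $v$ and those answers. Therefore
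$$\mathbb E\,\mathrm{KL}(\pi_j\|\mathcal U)\le\mathbb E_v\mathrm{KL}(P_v\|P_0)\le4\alpha^2s,$$
where the last step uses the chain rule and $\mathrm{KL}\le\chi^2$.

Under $P_1$, the next answer has relative density $1+\mathbb E_{\pi_j}e_v$. The chain rule, (8) and (5) give
$$\mathrm{KL}(P_1\|P_0)=O(\alpha^2s)\Big(\Lambda n^{-1/3}+\Lambda^3n^{-2/3}(\alpha^2s+1)\Big).$$
If $\alpha^2s\le c\,n^{1/3}/\Lambda^{3/2}$ for a small constant $c$, this is at most $1/50$. Pinsker's inequality then gives $d(P_0,P_1)\le1/10$. Averaging over coins extends this bound to randomized algorithms, whereas error $1/3$ requires distance at least $1/3$. ∎

*Proof of Claim 5.3.* Since $e^{\mathrm i\omega v_jx_j}=\cos\omega+\mathrm iv_jx_j\sin\omega$,
$$Y(v)=\sum_{\emptyset\ne S\subseteq F}(\cos\omega)^{|F|-|S|}(\mathrm i\sin\omega)^{|S|}\hat f(S)\prod_{j\in S}v_j .$$
Let $p\ge2$, and first suppose that $p\omega^2\le\kappa$. Apply the first inequality of (1) to the real and imaginary parts of $Y$, and the second to $f$. This gives
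$$\|Y\|_p^2\le\sum_{S\ne\emptyset}(p\omega^2)^{|S|}\hat f(S)^2\le\frac{p\omega^2}\kappa\sum_S\kappa^{|S|}\hat f(S)^2\le\frac{p\omega^2}\kappa .$$
If $p\omega^2>\kappa$, we use $|Y|\le2\|f\|_1\le2$ instead. In both cases $\|Y\|_p^2\le4p\omega^2/\kappa$.

Put $A=16e\,\omega^2/\kappa$. Taking $p=2j$ and using $j!\ge(j/e)^j$, we get
$$\mathbb E_{\mathcal U}\,e^{|Y|^2/A}\le1+\sum_{j\ge1}\frac{(j/2e)^j}{j!}\le2 .$$
The Donsker–Varadhan inequality now gives $\mathbb E_\pi|Y|^2/A\le\mathrm{KL}(\pi\|\mathcal U)+\ln2$. ∎

### 5.3 Proof of Theorem 1.3

Take a normalized tester for uniformity or independence that makes $q$ queries. We may assume $q\le n\ell/\epsilon^2$, so that $qM\eta=o(1)$. Given the $M$ cell oracles, we run the tester and answer its queries by Algorithm 3. To *abort* means to stop the whole run and reject.

**Algorithm 3: Simulating the query $R$ to $\mu_g$**

1. If $\dim R<m$, send $R$ to cell $a(R)$ and receive $x$. Abort if $x\in X_R$, and otherwise return $x$.
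2. If $\dim R\ge m$, repeat the following until a point is returned.
   * Choose a cell $a$ with probability $|R\cap G_a|/|R|$. Abort if this probability is below $\eta$.
   * Send $R$ to cell $a$ and receive $(x,\beta)$. Return $x$ if $\beta=1$.
3. At any point, abort if the total number of cell queries in the run would exceed $20q$.

Apart from the aborts, Step 2 draws a uniform $x\in R$ and keeps it with probability $(1+\alpha g(x))/2$. This is exact rejection sampling from $\mu_g\mid R$.

**Completeness.** If all cells are good, then $\mu_g=\mathcal U$, which is a yes-instance of both problems. The simulation is exact apart from the aborts. The expected number of cell queries is at most $2q$, so Step 3 aborts with probability at most $0.1$. By (6) and a union bound, the other aborts have total probability $O(qM\eta)=o(1)$. We accept with probability at least $0.8-o(1)$.

**Soundness.** Suppose that at least $M/4$ cells are bad. By Lemma 5.1, the tester accepts $\mu_g$ with probability at most $\delta^5$. Step 2 returns each point with at most its true probability.

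A point returned in Step 1 satisfies $g(x)=g_{a(R)}(x)$. By (6), the ratio of its simulated probability to its true probability is at most
$$\frac{1+\alpha\mathbb E_Rg}{1+\alpha\mathbb E_Rg_{a(R)}}\le1+\eta .$$
So we accept with probability at most $(1+\eta)^q\delta^5\le\delta^4$.

Lemmas 3.1 and 5.2 give $20q=\Omega\big(\ell\,n^{1/3}/(\alpha^2\Lambda^{3/2})\big)$. Since $\alpha=100\epsilon$, the theorem follows. ∎

## 6 Conclusion

For identity and equivalence on the binary cube, the error reduction used in [BC18] is optimal up to the changes of parameters in Theorem 1.1. For uniformity and independence, the coefficient of $\log(1/\delta)$ must also grow polynomially with the dimension, in the range of Theorem 1.3.

For uniformity, at small constant distance and with $\log(1/\delta)$ a large polynomial in $n$, this coefficient lies between $\tilde\Omega(n^{1/3})$ and $\tilde O(\sqrt n)$. We leave its exact exponent open.

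## References

[AFL24] T. Adar, E. Fischer, A. Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. RANDOM 2024. arXiv:2408.02347.

[BB20] S. Ben-David, E. Blais. A new minimax theorem for randomized algorithms. FOCS 2020. arXiv:2002.10802.

[BC18] R. Bhattacharyya, S. Chakraborty. Property testing of joint distributions using conditional samples. ACM Transactions on Computation Theory, 2018. arXiv:1702.01454.

[BDG+20] A. Bassilakis, A. Drucker, M. Göös, L. Hu, W. Ma, L.-Y. Tan. The power of many samples in query complexity. ICALP 2020.

[CCK+21] C. Canonne, X. Chen, G. Kamath, A. Levi, E. Waingarten. Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. SODA 2021. arXiv:1911.07357.

[CDKS17] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. COLT 2017. arXiv:1612.03156.

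[CFGM13] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. ITCS 2013.

[CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. SIAM Journal on Computing, 2015.

[DGK+21] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC 2021.

[DGPP18] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. ICALP 2018. arXiv:1708.02728.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[Gol17] O. Goldreich. *Introduction to Property Testing.* Cambridge University Press, 2017.

[LNQR26] D. Lee, S. Nadimpalli, M. Qiao, R. Rubinfeld. Testing unate distributions. arXiv:2607.01573, 2026.

[LRR13] R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. Theory of Computing, 2013.

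[NW94] N. Nisan, A. Wigderson. Hardness vs randomness. Journal of Computer and System Sciences, 1994.

[OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[Sio58] M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.
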